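\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{instance}{Instance}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lvar}{\textnormal{Ladder}_{\mathrm{var}}}
\newcommand{\Lbest}{\textnormal{Ladder}_{\mathrm{best}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimax Dynamic Regret of Convex and Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study dynamic regret for convex and smooth losses. In terms of the comparators' path-length $P_T$, their cumulative loss $F_T$, and the gradient variation $V_T$, the best known guarantee is $O(\sqrt{(1+P_T+\min\{V_T,F_T\})(1+P_T)})$. It is at least linear in $P_T$ however slowly the losses change, and it has been open whether $O(\sqrt{(1+V_T)(1+P_T)})$ is possible. We show that the answer depends on the number $K$ of first-order queries per round. Without knowing $V_T$ or $P_T$, our algorithm attains
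\[
O\Big(\sqrt{(1+V_T)(1+P_T)}+K^{-6/5}(1+V_T)^{1/5}(1+P_T)^{4/5}\Big)
\]
and retains the small-loss bound. With just one gradient per round, this is never worse than the known rate and is of smaller order whenever $P_T\gg 1+V_T$. A lower bound for randomized algorithms shows that, in high dimension, our algorithm is minimax optimal up to a constant factor, jointly in the horizon $T$, the variation, the path-length and $K$. In particular, $\Theta(T^{1/4})$ queries per round are necessary and sufficient for the square-root rate.
\end{abstract}

\section{Introduction}
In online convex optimization, a learner picks $x_t$ from a convex set $\X\subseteq\R^d$ in each round $t\in[T]$ and then pays $f_t(x_t)$ for a convex loss $f_t$. When the environment drifts, a natural measure of performance is the \emph{universal dynamic regret} \citep{Z03},
\[
\Reg_T=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t),
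\]
which should be small for all sequences $u_1,\dots,u_T\in\X$ at once. Three quantities describe the difficulty of an instance:
\[
P_T=\sum_{t=2}^T\norm{u_t-u_{t-1}},\quad
V_T=\sum_{t=2}^T\sup_{x\in\X}\norm{\nabla f_t(x)-\nabla f_{t-1}(x)}^2,\quad
F_T=\sum_{t=1}^Tf_t(u_t).
\]
For smooth losses, the Sword algorithm of \citet{Sword} guarantees
\begin{equation}\label{eq:old}
\Reg_T\le O\Big(\sqrt{(1+P_T+\min\{V_T,F_T\})(1+P_T)}\Big)
\end{equation}
with $O(\log T)$ gradients per round. Its successor Sword++ \citep{Swordpp} needs only one gradient, and \citet{YZ26} recently obtained the same gradient-variation rate by a simpler method.

The bound \eqref{eq:old} contains an additive term of order $P_T$. \citet{Swordpp} proved that the small-loss bound needs this term. They left open whether the gradient-variation bound can be improved to $O(\sqrt{(1+V_T)(1+P_T)})$. This leads us to ask: \emph{what is the optimal dynamic regret in terms of $V_T$ and $P_T$?}

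\paragraph{Our results.} We answer the question for every number $K\ge1$ of queries per round.
\begin{itemize}
\item The algorithm $\Lbest$ replaces the additive $P_T$ by $K^{-6/5}(1+V_T)^{1/5}(1+P_T)^{4/5}$ in the gradient-variation bound, and keeps the small-loss bound (Theorem~\ref{thm:best}). It needs no knowledge of $V_T$, $P_T$ or $F_T$, and the bounds hide no logarithmic or doubly logarithmic factor.
\item Under the constraints $V_T\le V$ and $P_T\le P$, with $1\le V,P\le T$, the minimax regret in high dimension is
\[
\Theta\Big(\sqrt{VP}+\min\big\{(VP^4/K^6)^{1/5},\,(VT^2/K^2)^{1/3}\big\}\Big),
\]
and $\Lbest$ attains it for all $V$ and $P$ simultaneously (Theorem~\ref{thm:minimax}).
\end{itemize}
Thus the open question has a negative answer under one-gradient feedback and a positive answer under multi-gradient feedback.

\paragraph{Technical contributions.} The additive $P_T$ arises because existing analyses cap the step size at $O(1/L)$, where $L$ is the smoothness constant. We pass this cap by running an accelerated method on the current loss plus a quadratic centered at a slowly moving \emph{anchor}.

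The main obstacle is adapting to $P_T$. An accelerated expert needs gradients along its own trajectory, so one query cannot serve a pool of independent experts. We observe that a mixture with \emph{fixed} weights is itself a single accelerated method in a product space. This controls only a weighted average of the experts' scores. However, if no score is very negative, then the average bounds every score. If some score is very negative, then the learner has earned enough to discard the smallest step size permanently. This dichotomy gives our meta-algorithm.

For the lower bound, we slide a wide, flat bump along Nesterov's chain at exactly the speed at which queries uncover new coordinates.

\section{Related Work}
\subsection{Static Regret}
For smooth losses, \citet{SST10} proved small-loss bounds and \citet{C12} proved gradient-variation bounds. The latter rest on optimistic mirror descent \citep{RS13} and on the negative terms in its analysis \citep{S15}.

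\subsection{Dynamic Regret}
\paragraph{Universal dynamic regret.} \citet{Ader} established the minimax rate $\sqrt{T(1+P_T)}$ for convex losses, which \eqref{eq:old} refines. Gradient-variation guarantees have since been extended to unbounded domains \citep{ZJ26} and to intervals \citep{X26}. We reuse the optimism of Sword's meta-algorithm and the correction terms of Sword++. To avoid doubly logarithmic factors, we combine a nonuniform prior with a step size grid tied to the variation, as \citet{ML22} do. Implicit updates \citep{CO21,SKE22} also avoid a cap on the step size, but they assume exact proximal steps.

\paragraph{Tracking the minimizers.} For strongly convex losses, \citet{MBD20} gave matching upper and lower bounds on the distance to a moving minimizer. Their use of acceleration and of a moving version of Nesterov's hard function precedes ours. For convex losses that change by at most $\delta$ in every round, \citet{KMT26} proved an asymptotic optimality gap of $O((\delta/K)^{2/3}+\delta)$ with $K$ accelerated steps per round. For $\delta=\sqrt{V/T}$, their leading term sums to our term $(VT^2/K^2)^{1/3}$. Their guarantee does not improve for comparators with a short path, and their lower bound concerns the unaccelerated proximal gradient method only.

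\section{Gradient-Variation Bound}
This section builds an algorithm that is given a guess of the variation and aborts if it finds the guess too small. Section~\ref{sec:best} removes the guess. Proofs are in Appendix~\ref{app:var}.

\subsection{Assumptions}
The losses are convex and differentiable, and $\X$ is closed and convex. We use the assumptions of \citet{Sword}; the fourth is needed only for the small-loss bound.
\begin{assumption}\label{a1} $\norm{\nabla f_t(x)}\le G$ for all $x\in\X$ and all $t$.\end{assumption}
\begin{assumption}\label{a2} $\X$ contains $0$ and has diameter at most $D$.\end{assumption}
\begin{assumption}\label{a3} Each $\nabla f_t$ is $L$-Lipschitz on $\X$.\end{assumption}
\begin{assumption}\label{a4} Each $f_t$ is non-negative and $L$-smooth on all of $\R^d$.\end{assumption}

Assumptions~\ref{a1}--\ref{a3} are in force throughout, and the learner knows $G,D,L,T$. After playing $x_t$, it makes at most $K$ adaptive queries in $\X$, the first at $x_t$. A query returns the value and gradient of $f_t$. For $K=1$ our algorithm uses only $\nabla f_t(x_t)$.

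For an interval $I$ of rounds, $\Reg_I$ and $P_I$ denote the regret and path-length within $I$. Put $Q_I=D^2+DP_I$ and $Q=D^2+DP_T$, so that $D^2\le Q\le D^2T$. A \emph{budget} is a number $B=4^bL^2D^2\ge G^2$ with $b\ge0$ an integer. It is \emph{valid} if $B\ge G^2+V_T$. Finally, let
\[
J=\lceil\log_2T\rceil,\qquad q_j=4^{-j}\Big/\sum_{i=0}^J4^{-i}\in\big[\tfrac34\, 4^{-j},\,4^{-j}\big]\qquad(0\le j\le J).
\]

\subsection{Expert-Algorithm}
Both subroutines below maintain observable \emph{scores} $R_j$. Each score bounds the regret up to a path-length penalty, which halves when $j$ increases by one.

\paragraph{Large step sizes.} Algorithm~\ref{alg:acc} keeps a triple $(a_j,w_j,z_j)$ for each $j$. The pair $(a_j,w_j)$ follows a standard form of Nesterov's method \citep{N04,T08}, and $z_j$ is an anchor in the spirit of the proximal point method. All triples share the same queries.

\begin{algorithm}[ht]
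\caption{Anchored acceleration with $k$ queries and parameter $n\ge2k$}\label{alg:acc}
\begin{algorithmic}[1]
\STATE Set $\beta=1/n$, $\mu=2L/n^2$, $\rho=(n-1)\mu$, $\gamma=k/(20n)$, $\lambda_j=2^{j-1}$.
\STATE Set $a_j=w_j=z_j=0$ and $R_j=0$. All updates below are made for every $0\le j\le J$.
\FOR{each round $t$}
\FOR{$s=1,\dots,k$}
\STATE $v\gets\sum_jq_j\big((1-\beta)a_j+\beta w_j\big)$. If $s=1$, play $x_t=v$. Query $v$ and let $g=\nabla f_t(v)$.
\STATE $w_j^+\gets\Pi_\X\big[(1-\beta)w_j+\beta z_j-\lambda_jg/(n\mu)\big]$
\STATE $R_j\gets R_j+\frac1k\big[f_t(x_t)-f_t(v)+\ip{g}{v-w_j^+}-\frac{\rho}{2\lambda_j}\norm{w_j^+-w_j}^2-\frac{3\mu}{4\lambda_j}\norm{w_j^+-z_j}^2\big]$
\STATE $a_j\gets(1-\beta)a_j+\beta w_j^+$ and $w_j\gets w_j^+$
\ENDFOR
\STATE $z_j\gets z_j+\gamma(\bar w_j-z_j)$, where $\bar w_j$ is the mean of this round's $k$ points $w_j^+$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

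\begin{lemma}\label{lem:acc}
After Algorithm~\ref{alg:acc} has run on an interval $I$:
\begin{enumerate}
\item[(a)] $\Reg_I\le R_j+84LQ_I/(2^jnk)$ for all $j$ and all comparators;
\item[(b)] $\sum_jq_jR_j\le41n^4(G^2+V_T)/(k^2L)$.
\end{enumerate}
\end{lemma}
Balancing $Q/n$ against $n^4V_T$ produces the exponents $1/5$ and $4/5$.

\paragraph{Small step sizes.} Here we use a variant of Sword++, which we call the \emph{ensemble}. Given a budget $B=4^bL^2D^2$, define for $-b\le j\le J$
\[
\eta_j=\frac{2^j}{32L},\qquad \eta(p)=\sum_jp_j\eta_j,\qquad\varepsilon=\frac1{32D\sqrt B}.
\]
Number the rounds of a run from $1$, and let $g_t=\nabla f_t(x_t)$ and $g_0=0$. Starting from $\hat w_{1,j}=0$, the ensemble computes
\[
w_{t,j}=\Pi_\X[\hat w_{t,j}-\eta_jg_{t-1}],\qquad x_t=\sum_jp_{t,j}w_{t,j},\qquad \hat w_{t+1,j}=\Pi_\X[\hat w_{t,j}-\eta_jg_t].
\]
The weights $p_t$ come from entropic optimistic mirror descent (Lemma~\ref{lem:omd}) with rate $\varepsilon$, initial point $\pi_j\propto4^{-j}$, and losses and optimism
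\[
\ell_{t,j}=\ip{g_t}{w_{t,j}}+c_{t,j},\qquad m_{t,j}=\ip{g_{t-1}}{w_{t,j}}+c_{t,j},\qquad c_{t,j}=\frac{\norm{w_{t,j}-w_{t-1,j}}^2}{4\eta_j},
\]
where $c_{1,j}=0$. In \emph{free} mode the weights range over the simplex. In \emph{capped} mode they range over its subset $\{p:\eta(p)\le1/(16L)\}$. The scores are
\[
R_j=\sum_t\big(\ip{g_t}{x_t}-\ell_{t,j}+\eta_j\norm{g_t-g_{t-1}}^2\big).
\]

\begin{lemma}\label{lem:ens}
After the ensemble has run on an interval $I$:
\begin{enumerate}
\item[(a)] $\Reg_I\le R_j+32LQ_I/2^j$ for all $j$ and all comparators;
\item[(b)] in capped mode with $B$ valid, $\sum_{j\ge0}q_jR_j\le33B/L$, and $R_j\le33\cdot2^jB/L$ for all $j\le0$;
\item[(c)] in free mode with $\sum_{t\in I}\norm{g_t}^2\le B$, we have $R_j\le33\cdot2^jB/L$ for all $j$.
\end{enumerate}
\end{lemma}

\subsection{Meta-Algorithm}
The procedure Ladder$(k,B)$ uses $k$ queries per round and works in stages $h=0,1,\dots$ Stage $h$ runs a fresh copy of Algorithm~\ref{alg:acc} with $n=2^{h+1}k$. The one exception is that, for $k=1$, stage $0$ runs the capped ensemble. Let
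\[
\alpha=42L/k^2,\qquad\Gamma=656k^2B/L.
\]
After each round of stage $h$, the procedure applies two rules in order.
\begin{enumerate}
\item \emph{Abort} if $\sum_{j\ge0}q_jR_j>16^h\Gamma$. While running the ensemble, also abort if $R_j>33\cdot2^jB/L$ for some $j\le0$.
\item \emph{Climb} to stage $h+1$ if $\min_{0\le j\le J}R_j\le-17\cdot16^h\Gamma$.
\end{enumerate}

\begin{lemma}\label{lem:ladder}
If $B$ is valid, Ladder$(k,B)$ never aborts. For any budget $B$, any initial segment $I$ of a run without an abort, and any comparators,
\[
\Reg_I\le11\cdot16^m\Gamma+\alpha Q/2^m\qquad\text{for all integers }0\le m\le J.
\]
If $k=1$ and $L^2Q\le B$, then also $\Reg_I\le98\sqrt{BQ}$.
\end{lemma}

With $K$ queries available, we run several ladders. If $K\le4$, set $N=0$ and let $\Lvar(B)$ be Ladder$(1,B)$. Otherwise, let $N$ be the largest integer with $2^{N+1}+1\le K$. Then $\Lvar(B)$ runs Ladder$(2^i,B)$ for $0\le i\le N$, receives their decisions $x_{t,i}$, and plays $x_t=\sum_ip_{t,i}x_{t,i}$. The weights come from entropic optimistic mirror descent on the simplex, with rate $\varepsilon$ and initial point proportional to $4^{-i}$. The losses and optimism are those of \citet{Sword}:
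\[
\ell_{t,i}=\ip{\nabla f_t(x_t)}{x_{t,i}},\qquad m_{t,i}=\ip{\nabla f_{t-1}(\bar x_t)}{x_{t,i}},\qquad\bar x_t=\sum_ip_{t-1,i}x_{t,i},
\]
with zero optimism in the first round. The procedure aborts when a ladder aborts, or when the following inequality, summed over the run so far, fails for some $i$:
\begin{equation}\label{eq:test}
\sum_t\ip{\nabla f_t(x_t)}{x_t-x_{t,i}}\le33\cdot2^iD\sqrt B.
\end{equation}
In round $t$ the ladders use $2^{N+1}-1$ queries, and two more are made at $x_t$ and $\bar x_{t+1}$.

\subsection{Regret Guarantees}
Define $\Psi(B)=\sqrt{BQ}+K^{-6/5}L^{3/5}B^{1/5}Q^{4/5}$. From now on, $C$ denotes an absolute constant that may change from line to line.

\begin{theorem}\label{thm:var}
If $B$ is valid, $\Lvar(B)$ never aborts. For any budget $B$, any initial segment $I$ of a run without an abort, and any comparators, $\Reg_I\le C\Psi(B)$.
\end{theorem}

\section{Best-of-Both-Worlds Bound}\label{sec:best}
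The learner cannot evaluate $V_T$ from its queries, but an abort proves that $B<G^2+V_T$. This is enough for a doubling trick. The algorithm $\Lbest$ starts from the smallest budget and repeats the following epoch until round $T$.
\begin{enumerate}
\item Run a fresh free ensemble until the sum of $\norm{\nabla f_t(x_t)}^2$ over this phase exceeds $B$.
\item Run a fresh copy of $\Lvar(B)$ until it aborts. Then replace $B$ by $4B$.
\end{enumerate}

\begin{theorem}\label{thm:best}
Under Assumptions~\ref{a1}--\ref{a3}, for every $K\ge1$ and every sequence $u_1,\dots,u_T\in\X$, $\Lbest$ satisfies $\Reg_T\le C\Psi(G^2+L^2D^2+V_T)$. That is,
\[
\Reg_T\le O\Big(\sqrt{(1+V_T)(1+P_T)}+K^{-6/5}(1+V_T)^{1/5}(1+P_T)^{4/5}\Big).
\]
If Assumption~\ref{a4} also holds, the same run satisfies
\[
\Reg_T\le C\Big(\sqrt{(G^2+LF_T)Q}+LQ\Big)=O\Big(\sqrt{(1+P_T+F_T)(1+P_T)}\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:best}.

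\begin{remark}
Since $V^{1/5}P^{4/5}=(\sqrt{VP})^{2/5}P^{3/5}\le\sqrt{VP}+P$, Theorem~\ref{thm:best} implies \eqref{eq:old}. When $P_T\ge V_T$, it improves on \eqref{eq:old} by a factor of order $((1+P_T)/(1+V_T))^{1/5}$ already for $K=1$.
\end{remark}

\begin{instance}[$V_T\ll P_T$]
Let $f$ be any convex, $L$-smooth function minimized at $0$. Let $f_t(x)=f(x-u_t)$, where $u_t\in\X$ moves by $T^{-1/2}$ per round. Then $V_T\le L^2$ and $P_T=\Theta(\sqrt T)$. The bound \eqref{eq:old} is $O(T^{1/2})$. Theorem~\ref{thm:best} gives $O(T^{2/5})$ for $K=1$ and $O(T^{1/4})$ for $K\ge T^{1/8}$.
\end{instance}

\section{Lower Bound}
Let $\X$ be the unit ball of $\R^d$ and let $G=L=1$. Denote by $\mathcal R(T,V,P,K)$ the infimum, over randomized algorithms with $K$ queries per round, of the worst expected regret over fixed sequences of losses and comparators with $V_T\le V$ and $P_T\le P$. The algorithms may know $V$ and $P$.

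\begin{theorem}\label{thm:minimax}
There are absolute constants $c,C>0$ and a polynomial $d_0$ with the following property. Let $K\ge1$, $1\le V,P\le T$ and $d\ge d_0(T)$, and put
\[
\Lambda=\min\big\{(VP^4/K^6)^{1/5},\,(VT^2/K^2)^{1/3}\big\}.
\]
Then $c(\sqrt{VP}+\Lambda)\le\mathcal R(T,V,P,K)\le C(\sqrt{VP}+\Lambda)$. The algorithm $\Lbest$ achieves the upper bound in every dimension.
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\begin{remark}
For $K\ge T^{1/4}$, Theorem~\ref{thm:best} gives $O(\sqrt{(1+V_T)(1+P_T)})$. For $K\le T^{1/4}$, the choice $V=1$ and $P=T^{5/6}K^{2/3}$ gives $\Lambda=\sqrt{VP}\cdot T^{1/4}/K$. Hence a dimension-free guarantee of $O(\sqrt{(1+V_T)(1+P_T)})$ is possible if and only if $K=\Omega(T^{1/4})$.
\end{remark}

\section{Conclusion}
We determined the minimax dynamic regret for convex and smooth losses as a function of the horizon, the gradient variation, the path-length and the number of queries. One algorithm attains it without knowing the variation or the path-length, and also has a small-loss guarantee. Our lower bound needs a dimension polynomial in $T$, so the optimal one-gradient rate in fixed dimension remains open.

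\begin{thebibliography}{99}\small
\bibitem[Campolongo and Orabona(2021)]{CO21} N. Campolongo and F. Orabona. A closer look at temporal variability in dynamic online learning. arXiv:2102.07666, 2021.
\bibitem[Chiang et~al.(2012)]{C12} C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. \emph{COLT}, 2012.
\bibitem[Kamijima et~al.(2026)]{KMT26} T. Kamijima, N. Marumo, and A. Takeda. Accelerated proximal gradient method for non-strongly convex time-varying optimization. arXiv:2610.11425, 2026.
\bibitem[Madden et~al.(2020)]{MBD20} L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400, 2020.
\bibitem[Meng and Liu(2022)]{ML22} Q. Meng and J. Liu. Optimistic online convex optimization in dynamic environments. arXiv:2203.14520, 2022.
\bibitem[Nesterov(2004)]{N04} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
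\bibitem[Rakhlin and Sridharan(2013)]{RS13} A. Rakhlin and K. Sridharan. Online learning with predictable sequences. \emph{COLT}, 2013.
\bibitem[Srebro et~al.(2010)]{SST10} N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. \emph{NIPS}, 2010.
\bibitem[Syrgkanis et~al.(2015)]{S15} V. Syrgkanis, A. Agarwal, H. Luo, and R. Schapire. Fast convergence of regularized learning in games. \emph{NIPS}, 2015.
\bibitem[Tseng(2008)]{T08} P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
\bibitem[Woodworth and Srebro(2016)]{WS16} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
\bibitem[Xie et~al.(2026)]{X26} Y.-F. Xie, S. Wang, P. Zhao, and Z.-H. Zhou. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.
\bibitem[Yu and Zhao(2026)]{YZ26} H. Yu and P. Zhao. A simple and unified method for gradient-variation regret. arXiv:2610.26473, 2026.
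\bibitem[Zattoni Scroccaro et~al.(2022)]{SKE22} P. Zattoni Scroccaro, A. Sharifi Kolarijani, and P. Mohajerin Esfahani. Adaptive composite online optimization: Predictions in static and dynamic environments. arXiv:2205.00446, 2022.
\bibitem[Zhang et~al.(2018)]{Ader} L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. \emph{NeurIPS}, 2018.
\bibitem[Zhao et~al.(2020)]{Sword} P. Zhao, Y.-J. Zhang, L. Zhang, and Z.-H. Zhou. Dynamic regret of convex and smooth functions. \emph{NeurIPS}, 2020. arXiv:2007.03479.
\bibitem[Zhao et~al.(2024)]{Swordpp} P. Zhao, Y.-J. Zhang, L. Zhang, and Z.-H. Zhou. Adaptivity and non-stationarity: Problem-dependent dynamic regret for online convex optimization. \emph{JMLR}, 25, 2024.
\bibitem[Zhao et~al.(2026)]{ZJ26} Y. Zhao, A. Jacobsen, N. Cesa-Bianchi, and P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.
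\bibitem[Zinkevich(2003)]{Z03} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section{Proof of Gradient-Variation Bound}\label{app:var}
\subsection{Analysis of Expert-Algorithm (Anchored Acceleration)}
\begin{proof}[Proof of Lemma~\ref{lem:acc}(a)]
Fix $j$ and omit it from the notation. Since $\rho+\mu=n\mu$, the point $w^+$ minimizes $\lambda\ip g\cdot+\frac\rho2\norm{\cdot-w}^2+\frac\mu2\norm{\cdot-z}^2$ over $\X$. Its optimality condition gives
\[
\lambda\ip g{w^+-u_t}\le\tfrac\rho2\big(\norm{w-u_t}^2-\norm{w^+-u_t}^2-\norm{w^+-w}^2\big)+\mu\ip{z-w^+}{z-u_t}-\mu\norm{w^+-z}^2.
\]
By convexity, $f_t(x_t)-f_t(u_t)\le f_t(x_t)-f_t(v)+\ip g{v-w^+}+\ip g{w^+-u_t}$. We combine these inequalities and average over the $k$ steps of round $t$. Let $w_t,z_t$ denote the values at the start of the round. The anchor update gives
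\[
\ip{z_t-\bar w}{z_t-u_t}=\tfrac1{2\gamma}\big(\norm{z_t-u_t}^2-\norm{z_{t+1}-u_t}^2\big)+\tfrac\gamma2\norm{\bar w-z_t}^2.
\]
The last term is at most a quarter of the mean of $\norm{w^+-z_t}^2$. Hence $f_t(x_t)-f_t(u_t)$ is at most the round's increment of $R_j$ plus
\[
\frac\rho{2k\lambda}\big(\norm{w_t-u_t}^2-\norm{w_{t+1}-u_t}^2\big)+\frac\mu{2\gamma\lambda}\big(\norm{z_t-u_t}^2-\norm{z_{t+1}-u_t}^2\big).
\]
Sum over $t\in I$ using Lemma~\ref{lem:tel}, and note that $\rho/k+\mu/\gamma\le42L/(nk)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:acc}(b)]
\textbf{The product space.} Give $(\R^d)^{J+1}$ the inner product $\sum_jq_j\lambda_j^{-1}\ip{y_j}{y_j'}$. Norms and gradients on this space refer to that inner product. Let $\mathcal Y=\X^{J+1}$ and $Ay=\sum_jq_jy_j$. Since $\sum_jq_j\lambda_j\le1$, the Cauchy--Schwarz inequality gives $\norm{Ay}\le\norm y$. Thus $\phi_t=f_t\circ A$ is convex and $L$-smooth on $\mathcal Y$, with gradient $(\lambda_j\nabla f_t(Ay))_j$.

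Number the rounds of the run from $1$ and set $\phi_0=0$. Then $\phi_t-\phi_{t-1}$ is $\delta_t$-Lipschitz on $\mathcal Y$, where $\delta_1=G$ and $\sum_t\delta_t^2\le G^2+V_T$. Stack the variables into $a,w,w^+,z_t\in\mathcal Y$, and set $z_0=0$. Define
\[
H_t=\phi_t+\tfrac\mu2\norm{\cdot-z_t}^2,\qquad y_t^*=\argmin_{\mathcal Y}H_t.
\]
Within round $t$, write
\[
\Delta(a)=H_t(a)-H_t(y_t^*),\qquad\Phi(a,w)=\Delta(a)+\tfrac\mu2\norm{w-y_t^*}^2.
\]
Strong convexity gives $\Delta(a)\ge\frac\mu2\norm{a-y_t^*}^2$. Let $\Delta_t,\Phi_t$ be the values at the start of round $t$, and $\Delta_t',\Phi_t'$ the values after its $k$ steps. All four are zero for $t=0$. Let $d_t^2$ be the mean of $\norm{w^+-z_t}^2$ over round $t$, with $d_0=0$. Put $\theta=k/n\le1/2$.

\medskip\noindent\textbf{One accelerated step.} Let $y=(1-\beta)a+\beta w$, so that the query is $v=Ay$. The point $w^+$ minimizes over $\mathcal Y$ the $n\mu$-strongly convex function
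\[
M(\cdot)=\phi_t(y)+\ip{\nabla\phi_t(y)}{\cdot-y}+\tfrac\rho2\norm{\cdot-w}^2+\tfrac\mu2\norm{\cdot-z_t}^2.
\]
The next point $a^+=(1-\beta)a+\beta w^+$ satisfies $a^+-y=\beta(w^+-w)$. By smoothness, convexity and $\rho\ge L\beta$,
\begin{equation}\label{eq:step}
H_t(a^+)\le(1-\beta)H_t(a)+\beta M(w^+).
\end{equation}
Comparing $w^+$ with $y_t^*$ gives
\[
M(w^+)\le H_t(y_t^*)+\tfrac\rho2\norm{w-y_t^*}^2-\tfrac{n\mu}2\norm{w^+-y_t^*}^2.
\]
As $\beta\rho=(1-\beta)\mu$, it follows that $\Phi(a^+,w^+)\le(1-\beta)\Phi(a,w)$. Therefore
\begin{equation}\label{eq:contract}
\sqrt{\Phi_t'}\le e^{-\theta/2}\sqrt{\Phi_t}\le(1-\theta/3)\sqrt{\Phi_t}.
\end{equation}
Inequality \eqref{eq:step} also gives $H_t(y_t^*)-M(w^+)\le n(\Delta(a)-\Delta(a^+))$. If $\bar M_t$ is the mean of $M(w^+)$ over the round, then
\begin{equation}\label{eq:model}
H_t(y_t^*)-\bar M_t\le(\Delta_t-\Delta_t')/\theta.
\end{equation}

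\noindent\textbf{Passing to the next round.} The function $H_t-H_{t-1}$ is $\sigma_t$-Lipschitz on $\mathcal Y$, with $\sigma_t=\delta_t+\mu\gamma d_{t-1}$. Let $r=\norm{y_t^*-y_{t-1}^*}$. Adding the strong convexity inequalities at the two minimizers gives $\mu r^2\le\sigma_tr$, so $r\le\sigma_t/\mu$. At the start of round $t$,
\begin{align*}
\Delta_t&\le H_{t-1}(a)-H_{t-1}(y_t^*)+\sigma_t\norm{a-y_t^*}\\
&\le\Delta_{t-1}'-\tfrac\mu2r^2+\sigma_t\Big(\sqrt{2\Delta_{t-1}'/\mu}+r\Big)\le\Big(\sqrt{\Delta_{t-1}'}+\sigma_t/\sqrt{2\mu}\Big)^2.
\end{align*}
So each of $\sqrt\Delta$ and $\sqrt{\mu/2}\,\norm{w-y^*}$ grows by at most $\sigma_t/\sqrt{2\mu}$ between rounds. Consequently,
\[
\sqrt{\Phi_t}\le\sqrt{\Phi_{t-1}'}+\sigma_t/\sqrt\mu,\qquad\Delta_t-\Delta_{t-1}'\le\sigma_t\sqrt{2\Phi_t/\mu}.
\]
Put $Z=\sum_t\sigma_t^2/(\theta^2\mu)$. The first inequality, \eqref{eq:contract} and the triangle inequality in $\ell_2$ give $(\sum_t\Phi_t)^{1/2}\le(1-\theta/3)(\sum_t\Phi_t)^{1/2}+\theta\sqrt Z$. Applying Cauchy--Schwarz to the second inequality, we obtain
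\begin{equation}\label{eq:sums}
\sum_t\Phi_t\le9Z,\qquad\frac1\theta\sum_t(\Delta_t-\Delta_t')\le\frac1\theta\sum_t(\Delta_t-\Delta_{t-1}')\le3\sqrt2\,Z.
\end{equation}

\noindent\textbf{The played point.} At the start of round $t$ we have $a=(1-\beta)a^-+\beta w$ for some $a^-\in\mathcal Y$; in the first round, take $a^-=0$. Let $y=(1-\beta)a+\beta w$ and $\tilde y=(1-\beta)a^-+\beta y_t^*$, both in $\mathcal Y$. Their midpoint is $a+\frac\beta2(y_t^*-a)$, where $\Delta$ is at most $\Delta_t$ by convexity. Moreover,
\[
\norm{y-\tilde y}^2=\beta^2\norm{2(w-y_t^*)-(a-y_t^*)}^2\le10\beta^2\Phi_t/\mu=5\Phi_t/L.
\]
Since $H_t$ is $\frac32L$-smooth and $x_t=Ay$,
\begin{equation}\label{eq:played}
f_t(x_t)-H_t(y_t^*)\le\Delta(y)+\Delta(\tilde y)\le2\Delta_t+\tfrac{3L}8\norm{y-\tilde y}^2\le4\Phi_t.
\end{equation}

\noindent\textbf{Summation.} In round $t$, the sum $\sum_jq_jR_j$ increases by exactly $f_t(x_t)-\bar M_t-\frac\mu4d_t^2$. By \eqref{eq:model}, \eqref{eq:sums} and \eqref{eq:played},
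\[
\sum_jq_jR_j\le41Z-\frac\mu4\sum_td_t^2.
\]
Finally, $\gamma=\theta/20$ gives $Z\le\frac{n^4}{k^2L}\sum_t\delta_t^2+\frac\mu{200}\sum_td_t^2$. The claim follows because $41/200<1/4$.
\end{proof}

\subsection{Analysis of Expert-Algorithm (Ensemble)}
\begin{proof}[Proof of Lemma~\ref{lem:ens}]
Let $E=\sum_t\norm{g_t-g_{t-1}}^2$. Lemmas~\ref{lem:omd} and~\ref{lem:tel} give
\[
\sum_t\ip{g_t}{w_{t,j}-u_t}\le\eta_jE+Q_I/\eta_j-\sum_tc_{t,j}.
\]
Part (a) follows by convexity.

We have $\norm{\ell_t-m_t}_\infty\le D\norm{g_t-g_{t-1}}$, and $\varepsilon D^2=\eta_{-b}\le\eta(p)$ for every distribution $p$. For any feasible $p$, Lemma~\ref{lem:omd} therefore gives
\begin{equation}\label{eq:ens}
\sum_jp_jR_j\le\frac{\KL(p\|\pi)}\varepsilon+2\eta(p)E-\sum_t\ip{p_t}{c_t}-\frac1{4\varepsilon}\sum_{t\ge2}\norm{p_t-p_{t-1}}_1^2.
\end{equation}
For integers $i\ge0$ we have $\ln(\frac43\cdot4^i)\le2^i$. Hence the point mass $e_j$ satisfies $\KL(e_j\|\pi)\le2^{j+b}$. Likewise $q$, extended by zeros, satisfies $\KL(q\|\pi)\le2^b$. Note also that $2^b/\varepsilon=32B/L$. Part (c) follows from \eqref{eq:ens} with $p=e_j$ and $E\le4B$.

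In capped mode, $\pi$, $q$ and all $e_j$ with $j\le0$ are feasible. By Cauchy--Schwarz,
\[
\norm{x_t-x_{t-1}}^2\le8\eta(p_t)\ip{p_t}{c_t}+2D^2\norm{p_t-p_{t-1}}_1^2.
\]
Let $S=\sum_{t\ge2}\norm{x_t-x_{t-1}}^2$. Since $\eta(p_t)\le1/(16L)$ and $1/(4\varepsilon)\ge8LD^2$, the two negative terms in \eqref{eq:ens} total at most $-2LS$. If $B$ is valid, smoothness gives $E\le2B+2L^2S$. Thus $\sum_jp_jR_j\le\KL(p\|\pi)/\varepsilon+4\eta(p)B$. Taking $p=q$ and $p=e_j$ proves (b).
\end{proof}

We record a consequence for later use. The least integer $j$ with $2^j\ge L\sqrt{Q/B}$ lies in $[-b,J]$, and it is at most $0$ if $L^2Q\le B$. For this $j$, Lemma~\ref{lem:ens}(a) shows that
\begin{equation}\label{eq:tune}
R_j\le33\cdot2^jB/L\quad\Longrightarrow\quad\Reg_I\le98\sqrt{BQ}.
\end{equation}

\subsection{Analysis of Meta-Algorithm (Ladder)}
\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
Lemmas~\ref{lem:acc}(b) and~\ref{lem:ens}(b) exclude an abort when $B$ is valid. Now let $B$ be any budget. Let $I_h$ be the part of $I$ in stage $h$, and let $\bar h$ be the last stage that meets $I$. By part (a) of the same lemmas, the scores at the end of any initial segment $I'$ of $I_h$ satisfy
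\begin{equation}\label{eq:cert}
\Reg_{I'}\le R_j+\alpha D^2+\alpha DP_{I_h}/2^{h+j}\qquad(0\le j\le J).
\end{equation}
We also have $\alpha D^2+GD\le43B/L\le\Gamma$. Fix $m$ and put $X_h=\Reg_{I_h}-\alpha DP_{I_h}/2^m$.

\medskip\noindent\textbf{Stages $h<m$.} Just before the last round of $I_h$, neither rule has fired in this stage. So all scores with $j\ge0$ exceed $-17\cdot16^h\Gamma$, and their $q$-average is at most $16^h\Gamma$. It follows that
\[
R_{m-h}\le18\cdot16^h\Gamma/q_{m-h}\le24\cdot4^{m+h}\Gamma.
\]
Apply \eqref{eq:cert} with $j=m-h$ and charge $GD$ for the last round. This gives $X_h\le25\cdot4^{m+h}\Gamma$, so these stages contribute at most $9\cdot16^m\Gamma$ to $\sum_hX_h$.

\medskip\noindent\textbf{Stages $h\ge m$.} Apply \eqref{eq:cert} at the end of $I_h$ with the smallest score. If $h<\bar h$, the stage ended with a climb, so $X_h\le-17\cdot16^h\Gamma+\Gamma\le-16^{h+1}\Gamma$. If $h=\bar h$, the smallest score is at most the average, so $X_{\bar h}\le16^{\bar h}\Gamma+\alpha D^2$. When $\bar h>m$, stage $\bar h-1$ cancels the term $16^{\bar h}\Gamma$. These stages therefore contribute at most $\alpha D^2$ if $\bar h>m$, and at most $16^m\Gamma+\alpha D^2$ if $\bar h=m$.

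\medskip
Adding the contributions and using $\sum_hP_{I_h}\le P_T$ proves the first bound. Suppose now that $k=1$ and $L^2Q\le B$. If $\bar h\ge1$, the argument above with $m=0$ gives $\Reg_I\le\alpha Q=42LQ\le42\sqrt{BQ}$. If $\bar h=0$, the abort rule ensures that \eqref{eq:tune} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}
\begin{proof}
\textbf{Meta-regret.} If $N=0$, then \eqref{eq:test} is trivial. Otherwise, suppose that $B$ is valid. Since $\norm{x_t-\bar x_t}\le D\norm{p_t-p_{t-1}}_1$, smoothness gives
\[
\sum_t\norm{\ell_t-m_t}_\infty^2\le2D^2B+2L^2D^4\sum_{t\ge2}\norm{p_t-p_{t-1}}_1^2.
\]
As $2\varepsilon L^2D^4\le1/(4\varepsilon)$, Lemma~\ref{lem:omd} bounds the left side of \eqref{eq:test} by $2^i/\varepsilon+2\varepsilon D^2B\le33\cdot2^iD\sqrt B$. Together with Lemma~\ref{lem:ladder}, this excludes an abort.

\medskip\noindent\textbf{Dynamic regret.} For any budget, \eqref{eq:test} holds on $I$ because no abort occurred. By convexity, $\Reg_I$ exceeds the regret of ladder $i$ by at most $33\cdot2^iD\sqrt B$. Let $\xi=L^2Q/B\le T$. If $\xi\le1$, ladder $0$ gives $\Reg_I\le131\sqrt{BQ}$. Otherwise, Lemma~\ref{lem:ladder} and $D\sqrt B\le B/L$ give
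\[
\Reg_I\le C\,\frac BL\Big(16^m4^i+\frac\xi{2^m4^i}\Big)\qquad(0\le i\le N,\ 0\le m\le J).
\]
\begin{itemize}
\item If $1<\xi\le16^N$, take $m=0$ and $i=\lceil\log_{16}\xi\rceil$. The bound becomes $C(B/L)\sqrt\xi=C\sqrt{BQ}$.
\item If $\xi>16^N$, take $i=N$ and $m=\lceil\log_{32}(\xi/16^N)\rceil\le J$. The bound becomes $C(B/L)\xi^{4/5}2^{-6N/5}$. Since $K\le2^{N+2}$, this is at most $CK^{-6/5}L^{3/5}B^{1/5}Q^{4/5}$.\qedhere
\end{itemize}
\end{proof}

\section{Proof of Best-of-Both-Worlds Bound}\label{app:best}
\begin{proof}[Proof of Theorem~\ref{thm:best}]
Consider an epoch with budget $B$. The last round of each phase costs at most $GD\le\sqrt{BQ}$. The rest of the first phase costs at most $98\sqrt{BQ}$, by Lemma~\ref{lem:ens}(c) and \eqref{eq:tune}. The rest of the second phase costs at most $C\Psi(B)$, by Theorem~\ref{thm:var}. Since $\Psi(B/4)\le4^{-1/5}\Psi(B)$, the total regret is at most $C\Psi(B^*)$, where $B^*$ is the last budget used.

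Let $\bar F_T=\sum_t\norm{\nabla f_t(x_t)}^2$ and $W=G^2+L^2D^2+\min\{V_T,\bar F_T\}$. If there is only one epoch, then $B^*\le\max\{L^2D^2,4G^2\}$. Otherwise both phases of the preceding epoch ended, so $B^*/4<\bar F_T$ and $B^*/4<G^2+V_T$. In either case $B^*\le4W$. Hence $\Reg_T\le C\Psi(W)$, which proves the first claim.

Under Assumption~\ref{a4}, we have $0\le f_t(x-\nabla f_t(x)/L)\le f_t(x)-\norm{\nabla f_t(x)}^2/(2L)$. Therefore $\bar F_T\le2L(F_T+\Reg_T)$. Moreover, $L^{3/5}W^{1/5}Q^{4/5}\le\sqrt{WQ}+LQ$ and $LD\sqrt Q\le LQ$. If $\Reg_T\ge0$, we obtain
\[
\Reg_T\le C\Big(\sqrt{(G^2+LF_T)Q}+LQ+\sqrt{LQ\,\Reg_T}\Big).
\]
The second claim follows from $C\sqrt{LQ\,\Reg_T}\le\frac12\Reg_T+\frac12C^2LQ$.
\end{proof}

\section{Proof of Minimax Rate (Theorem~\ref{thm:minimax})}\label{app:lower}
We will use the identity
\begin{equation}\label{eq:ratio}
(VP^4/K^6)^{1/5}=\sqrt{VP}\,\big(P/(VK^4)\big)^{3/10}.
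\end{equation}

\subsection{Upper Bound}
Theorem~\ref{thm:best} gives $\Reg_T\le C(\sqrt{VP}+(VP^4/K^6)^{1/5})$. By \eqref{eq:ratio}, this suffices when $P<VK^4$. Otherwise $T\ge VK^4$, and it remains to prove $\Reg_T\le C(VT^2/K^2)^{1/3}$.

Cut $[T]$ into blocks of length $l=\lceil(T/(VK^4))^{1/6}\rceil\le T$, the last possibly shorter. On the block starting at round $s$, let $u_t'$ be a fixed minimizer of $f_s$ over $\X$. Write $\delta_i=\sup_\X\norm{\nabla f_i-\nabla f_{i-1}}$. For $t$ in this block,
\[
f_t(u_t')-f_t(u_t)\le(f_t-f_s)(u_t')-(f_t-f_s)(u_t)\le2\sum_{s<i\le t}\delta_i.
\]
These differences sum to at most $2l\sqrt{TV}$. The sequence $u'$ has path-length at most $2T/l$. Applying Theorem~\ref{thm:best} to $u'$ gives
\[
\Reg_T\le C\Big(\sqrt{VT/l}+K^{-6/5}V^{1/5}(T/l)^{4/5}+l\sqrt{TV}\Big)\le C(VT^2/K^2)^{1/3}.
\]

\subsection{Lower Bound of Order $\sqrt{VP}$}
This part rescales the block argument of \citet{Ader}. Let $f_t(x)=\frac12\sqrt{V/T}\,s_t\ip{e_1}x$ with independent uniform signs $s_t$. Then $V_T\le V$, and the learner's expected loss is zero. Split $[T]$ into $\lceil P/2\rceil$ blocks, each of length at least $T/(2\lceil P/2\rceil)$. On each block, let $u_t$ be the better of $\pm e_1$, so that $P_T\le P$. By Khintchine's inequality, a sum of $l$ signs has expected absolute value at least $\sqrt{l/2}$. The expected regret is therefore at least $\frac14\sqrt{VP/2}$.

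\subsection{Lower Bound of Order $\Lambda$}
By \eqref{eq:ratio} and the previous part, we may assume $P\ge VK^4$. Set
\begin{gather*}
\nu=\min\{(KP/V)^{1/5},(K^2T/V)^{1/6}\},\qquad n=\lceil2\nu\rceil,\qquad T'=\lceil V\nu^6/K^2\rceil,\\
m=2KT+4n,\qquad\mu=\frac1{n(n-1)},\qquad\tau=\frac{2^{-22}}{n^2T\sqrt m}.
\end{gather*}
Then $K\le\nu\le T^{1/4}$, $2\le n\le3\nu$, $T'\le T$ and $\Lambda=V\nu^4/K^2$. We require $d\ge m+2KTm/\tau^2$, and the right side is bounded by a polynomial in $T$.

\paragraph{The losses.} We use the chain of \citet{N04}, with the random rotation and flat region that \citet{WS16} use against randomized algorithms. Let $U$ have uniformly random orthonormal columns $v_j\in\R^d$, indexed by $j\in\mathbb Z_m$. Define the bump
\[
\zeta(j)=n^{-3/2}(n-|j+n|)\quad\text{for }-2n\le j\le0,
\]
and let it vanish elsewhere on $\mathbb Z_m$. Then $\norm\zeta\le1$ and $\sum_j\zeta(j)=\sqrt n$. Shifting $\zeta$ by one position changes it by $\sqrt2/n$ in norm. Let $\zeta_t(j)=\zeta(j-K(t-1))$ for $t\le T'$, and $\zeta_t=\zeta_{T'}$ for $t>T'$. With $\chi(s)=\frac12\max\{|s|-2\tau,0\}^2$, define
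\[
f_t(x)=\frac16\Big[\sum_{j\in\mathbb Z_m}\chi(\ip{v_j-v_{j+1}}x)+\frac\mu2\norm{x-U\zeta_t}^2\Big].
\]
The cyclic difference operator $\partial$ has norm at most $2$, and $\chi'$ is $1$-Lipschitz with $\chi'(0)=0$. So $f_t$ is convex and $1$-smooth, and its gradient has norm at most $(4+2\mu)/6\le1$ on $\X$. For $2\le t\le T'$, consecutive gradients differ by $\frac\mu6\norm{\zeta_t-\zeta_{t-1}}\le K/n^3$. Hence $V_T\le(T'-1)K^2/n^6\le V$.

\paragraph{The comparators.} The weights $\kappa_i=(1-1/n)^{|i|}/(2n-1)$, $i\in\mathbb Z$, sum to one and satisfy
\[
(2+\mu)\kappa_i-\kappa_{i-1}-\kappa_{i+1}=\mu\mathbf 1\{i=0\}.
\]
Let $\omega_t(j)=\sum_{i\in\mathbb Z}\kappa_i\zeta_t(j-i)$ and $u_t=U\omega_t$. Averaging over shifts does not increase norms. Thus $u_t\in\X$ and
\[
P_T\le(T'-1)\sqrt2K/n\le V\nu^5/K\le P.
\]
Since $(1-1/n)^n\ge1/4$, for $t\le T'$ and $1\le i\le n$ we have
\begin{equation}\label{eq:mass}
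\omega_t(K(t-1)+i)\ge\sqrt n\,\frac{(1-1/n)^{3n}}{2n}\ge\frac1{128\sqrt n}.
\end{equation}
Let $\tilde f_t$ be the quadratic obtained from $f_t$ by setting $\tau=0$. It is $\mu/6$-strongly convex, and $u_t$ minimizes it because $(\partial^\top\partial+\mu)\omega_t=\mu\zeta_t$. From $0\le s^2/2-\chi(s)\le2\tau|s|$ we get $0\le\tilde f_t-f_t\le\tau\sqrt m$ on $\X$. Therefore, in every round,
\begin{equation}\label{eq:gap}
f_t(x_t)-f_t(u_t)\ge\tfrac\mu{12}\norm{x_t-u_t}^2-\tau\sqrt m.
\end{equation}

\paragraph{What the learner can discover.} We may assume that exactly $K$ queries are made per round. Call them $y_1,\dots,y_{KT}$, so that $x_t=y_{K(t-1)+1}$. Let $S_s=\{-2n-s,\dots,s\}\subset\mathbb Z_m$. Consider a modified oracle that answers query $s$ after deleting from $f_t$ every chain term with both $j,j+1\notin S_{s-1}$. The current bump is supported in $S_{s-1}$, so this answer depends only on $y_s$ and $(v_j)_{j\in S_s}$.

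By induction, under the modified oracle $y_s$ is a function of the learner's random seed and $(v_j)_{j\in S_{s-1}}$. Given these, each other column $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. So $\mathbb E\ip{v_j}{y_s}^2\le1/(d-m)$. By Markov's inequality and a union bound, with probability at least $1/2$,
\begin{equation}\label{eq:good}
|\ip{v_j}{y_s}|\le\tau\qquad\text{for all }s\le KT\text{ and all }j\notin S_{s-1}.
\end{equation}
On this event every deleted term has zero value and zero gradient at its query point. The modified run and the true run then coincide. Hence \eqref{eq:good} holds for the true run with probability at least $1/2$.

\paragraph{The regret.} The $n$ indices in \eqref{eq:mass} lie outside $S_{K(t-1)}$, and $\tau\le1/(256\sqrt n)$. So \eqref{eq:good} implies $\norm{x_t-u_t}^2\ge2^{-16}$ for all $t\le T'$. Summing \eqref{eq:gap} gives
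\[
\mathbb E\,\Reg_T\ge\frac12\cdot\frac{2^{-16}T'}{12n^2}-T\tau\sqrt m\ge2^{-22}\frac{T'}{n^2}\ge\frac{2^{-22}}9\Lambda.
\]
Some fixed $U$ achieves at least this expected regret. The larger of the two lower bounds is at least $c(\sqrt{VP}+\Lambda)$, which completes the proof of Theorem~\ref{thm:minimax}.\qed

\section{Technical Lemmas}
\begin{lemma}[{\citealp[Theorem~1]{Swordpp}, for linear losses and a constant rate}]\label{lem:omd}
Let $\psi$ be $1$-strongly convex with respect to a norm $\norm\cdot$ on a closed convex set $\mathcal V$, with Bregman divergence $\mathcal D$. Given $\hat v_1\in\mathcal V$, optimistic mirror descent sets
\[
v_t=\argmin_{v\in\mathcal V}\ \eta\ip{m_t}v+\mathcal D(v,\hat v_t),\qquad\hat v_{t+1}=\argmin_{v\in\mathcal V}\ \eta\ip{\ell_t}v+\mathcal D(v,\hat v_t).
\]
For all sequences $u_t\in\mathcal V$,
\begin{align*}
\sum_t\ip{\ell_t}{v_t-u_t}\le{}&\eta\sum_t\norm{\ell_t-m_t}_*^2+\frac1\eta\sum_t\big(\mathcal D(u_t,\hat v_t)-\mathcal D(u_t,\hat v_{t+1})\big)\\
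&-\frac1\eta\sum_t\big(\mathcal D(\hat v_{t+1},v_t)+\mathcal D(v_t,\hat v_t)\big).
\end{align*}
\end{lemma}
By strong convexity and the triangle inequality, the last sum is at least $\frac14\sum_{t\ge2}\norm{v_t-v_{t-1}}^2$. We apply the lemma in this form, either with $\psi=\frac12\norm\cdot_2^2$, or with the negative entropy, the $\ell_1$ norm and $\mathcal D=\KL$.

\begin{lemma}\label{lem:tel}
For any points $v_t,u_t\in\X$ and any interval $I$, $\sum_{t\in I}\big(\norm{v_t-u_t}^2-\norm{v_{t+1}-u_t}^2\big)\le2Q_I$.
\end{lemma}
\begin{proof}
The first positive term is at most $D^2$, and the last negative term can be dropped. The others pair up as $\norm{v_t-u_t}^2-\norm{v_t-u_{t-1}}^2\le2D\norm{u_t-u_{t-1}}$.
\end{proof}
\end{document}
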